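# Away-Steps and Pairwise Frank-Wolfe Have a Linear Rate Only on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Away-steps and Pairwise Frank-Wolfe converge linearly on polytopes, at a rate that does not depend on where the solution lies. Pedregosa, Négiar, Askari and Jaggi asked what happens when there are infinitely many atoms, as on the trace norm ball. We prove that such a guarantee characterizes polytopes. On every other compact convex set it fails, whatever step-sizes and oracle answers are used. With backtracking or exact line-search, the worst-case relative error is then not $O(t^{-q})$ for any $q>1$.

On the trace norm ball we also prove lower bounds for individual problems of fixed dimension. With a randomly started power method as oracle, both variants are almost surely no faster than $1/t$ on *every* smooth strongly convex problem whose solution lies on the boundary and has rank at least three. Further bounds cover rank two and exact oracles. Finally, a one-line change to the backtracking rule removes the bad steps of Pairwise Frank-Wolfe and attains the rate $1/t$ on every compact atom set.

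## 1 Introduction

Frank-Wolfe (FW) methods address the problem

$$\min_{x\in\mathcal K} f(x),\qquad \mathcal K=\operatorname{conv}(\mathcal A),\tag{OPT}$$

where $\mathcal A\subset\mathbb R^p$ is a compact set of *atoms*, accessed through a linear minimization oracle.

When $\mathcal A$ is finite and $f$ is smooth and strongly convex, Away-steps FW (AFW) and Pairwise FW (PFW) satisfy

$$h_t\le C\rho^t h_0,\qquad \rho<1,\tag{1}$$

where $h_t$ is the suboptimality after $t$ steps (Lacoste-Julien and Jaggi, 2015). The constants do not depend on the position of the minimizer. Pedregosa et al. (2020) extended (1) to backtracking line-search and approximate oracles. Their motivating example for approximate oracles was the trace norm ball. That set has infinitely many atoms, and they left the convergence of both variants on such sets as an open problem.

The known proofs of (1) do not apply there, because they need a positive pyramidal width. This does not show that the algorithms are slow. On a curved set two atoms can be arbitrarily close, and a pairwise step between them can move a large weight even when the gap is tiny. A lower bound has to control these steps.

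Our **main contribution** is a converse to (1): *on no compact convex set other than a polytope does (1) hold from every start* (Theorem 1). The result covers exact and approximate oracles, arbitrary step-sizes, and mixtures of FW, away and pairwise steps.

We describe this class of methods in §2. In §3 we state the converse, the lower bounds on the trace norm ball (Theorems 2–4), and upper bounds (Theorem 5). All proofs are in the appendices.

### 1.1 Related work

Table 1 lists the closest lower bounds.

| Work | Method | Domain | Horizon |
|---|---|---|---|
| Canon and Cullum (1968) | classical FW | polytopes | unbounded |
| Jaggi (2013), Lan (2013) | linear-oracle methods | simplex | up to the dimension |
| Halbey et al. (2026) | classical FW | Euclidean ball | unbounded |
| Garber (2026, §2.2) | FW and away steps | a spectrahedron | one step |
| *This work* | AFW, PFW, mixtures | every non-polytope | unbounded |

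*Table 1: Lower bounds for Frank-Wolfe methods.*

Canon and Cullum obtained slow convergence of classical FW from the divergence of the sum of its step-sizes. We reuse this idea in Theorems 2 and 3. Theorem 1 needs a different argument, which starts from a characterization of polytopes by Klee (1959).

Linear convergence with infinitely many atoms is known for other algorithms. Garber (2025, 2026) obtains it on the spectrahedron with specialized pairwise steps. Bredies et al. (2021) obtain it for fully-corrective steps under nondegeneracy conditions. These methods lie outside the class of §2.

The analysis of PFW by Pedregosa et al. loses a factor $3|\mathcal A|!+1$ to bad steps. Rinaldi and Zeffiro (2020) and Tsuji et al. (2022) avoid this loss by changing the directions. We change only the step-size. The idea of keeping the weights comparable to the step-size is due to Garber and Meshi (2016), who used it on a class of 0/1 polytopes.

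**Notation.** The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), $\|\cdot\|_*$ is the trace norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. We write $e_a$ for the unit mass at $a$, $D$ for the diameter of $\mathcal K$, and $\operatorname{cone}$ for the convex conic hull, taken without closure. Unless stated otherwise, $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^\star$ on $\mathcal K$.

## 2 Methods

The methods maintain a finitely supported probability vector $\alpha_t$ on $\mathcal A$, with support $\mathcal S_t$ and barycenter $x_t$. Let $u_t=-\nabla f(x_t)$. The FW gap and the pairwise gap are

$$G_t=\max_{s\in\mathcal A}\langle u_t,s-x_t\rangle,\qquad P_t=\max_{s\in\mathcal A,\ v\in\mathcal S_t}\langle u_t,s-v\rangle .$$

By convexity, $h_t\le G_t\le P_t$. If a run reaches the optimum, it stays there.

> **Algorithm 1: Generic active-set FW.** Given $\alpha_0$ and $\kappa>0$, for $t=0,1,\dots$
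> 1. Choose $v_t\in\mathcal S_t$, then $s_t\in\mathcal A$, then $d_t\in\{s_t-x_t,\ x_t-v_t,\ s_t-v_t\}$, so that $g_t:=\langle u_t,d_t\rangle\ge\kappa P_t$.
> 2. Choose $\gamma_t\in[0,\gamma_t^{\max}]$ and set $x_{t+1}=x_t+\gamma_td_t$.
> 3. According to the direction, add $\gamma_t(e_{s_t}-\alpha_t)$, $\gamma_t(\alpha_t-e_{v_t})$ or $\gamma_t(e_{s_t}-e_{v_t})$ to $\alpha_t$.

Here $\gamma_t^{\max}$ is the largest step that keeps the weights nonnegative. In all three cases

$$\|\alpha_{t+1}-\alpha_t\|_1\le2\gamma_t.\tag{2}$$

### 2.1 Update direction

As in Pedregosa et al. (2020), an oracle of quality $\delta\in(0,1]$ returns atoms with

$$\langle u_t,s_t-x_t\rangle\ge\delta G_t,\qquad \langle u_t,x_t-v_t\rangle\ge\delta(P_t-G_t).\tag{3}$$

It is *exact* if $\delta=1$. Three known methods are instances of Algorithm 1:

- AFW takes the better of the first two directions, so $\kappa=\delta/2$.
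- PFW takes the third direction, so $\kappa=\delta$.
- Blended pairwise conditional gradients has $\kappa=1/2$ (Tsuji et al., 2022, Lemma 3.5).

On the trace norm ball in $\mathbb R^{m\times n}$ the atoms are the matrices $ab^\top$ with $\|a\|=\|b\|=1$. We always assume $m,n\ge2$. A standard approximate oracle runs the power method from a random vector, for a number of steps inversely proportional to the tolerance (Kuczyński and Woźniakowski, 1992; Jaggi, 2013). We use the following idealized version, which is given the value of $G_t$.

**Power-method oracle.** Fix $\delta<1$ and $K\ge3/(1-\delta)$. Put

$$N_t=\begin{pmatrix}0&u_t\\u_t^\top&0\end{pmatrix}+2\|u_t\|I,\qquad k_t=\Big\lceil \frac{K\|u_t\|}{G_t}\Big\rceil .$$

Draw a standard Gaussian $\xi\in\mathbb R^{m+n}$ and write $N_t^{k_t}\xi=(w',w'')$. Set $s_t=\pm w'w''^\top/(\|w'\|\|w''\|)$, with the sign that makes $\langle u_t,s_t\rangle\ge0$. Redraw until the first inequality of (3) holds.

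### 2.2 Step-size

A step-size rule is a *line-search* if there are constants $c_1,c_2\in(0,1]$ such that, for all $t$,

$$h_t-h_{t+1}\ge c_1\gamma_tg_t,\qquad \gamma_t\ge c_2\min\{\gamma_t^{\max},\,g_t/\|d_t\|^2\}.\tag{4}$$

The first inequality and strong convexity give

$$\gamma_t\le\frac{2g_t}{\mu\|d_t\|^2},\qquad h_t-h_{t+1}\ge\frac{c_1\mu}{2}\gamma_t^2\|d_t\|^2.\tag{5}$$

Exact line-search satisfies (4) with $c_1=\mu/(2L)$.

The backtracking rule of Pedregosa et al. satisfies (4) with $c_1=1/2$. It starts from an estimate $M$ no larger than the previous one, sets $\hat\gamma=g_t/(M\|d_t\|^2)$, and tries $\gamma=\min\{\hat\gamma,\gamma_t^{\max}\}$. It multiplies $M$ by $\tau>1$ until

$$f(x_t+\gamma d_t)\le f(x_t)-\gamma g_t+\tfrac12\gamma^2M\|d_t\|^2 .$$

The accepted $M$ is at most $L_{\max}=\max\{\tau L,L_{-1}\}$, where $L_{-1}$ is the initial estimate. AFW and PFW with this rule are called AdaAFW and AdaPFW.

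**Halving rule.** We call *HalfPFW* the variant of AdaPFW whose trial step is

$$\gamma=\begin{cases}\gamma_t^{\max}&\text{if }\hat\gamma\ge\gamma_t^{\max},\\ \min\{\hat\gamma,\ \gamma_t^{\max}/2\}&\text{otherwise.}\end{cases}$$

The away atom thus loses either all of its weight or at most half of it. This rule also satisfies (4) with $c_1=1/2$, and its accepted $M$ is at most $L_{\max}$.

## 3 Analysis

We say that a run is *no faster than* $t^{-q}$ if $\limsup_t t^{q'}h_t=\infty$ for every $q'>q$.

### 3.1 General atom sets

The lower bound uses only the objectives $f_y(x)=\frac12\|x-y\|^2$ with $y\in\mathcal K$.

**Theorem 1.** *Suppose that $\mathcal K$ is not a polytope. Then there is a finitely supported start $\alpha_0$ with the following property. Fix $\kappa>0$. For each $y\in\mathcal K\setminus\{x_0\}$, take any run of Algorithm 1 on $f_y$ from $\alpha_0$, and let*

$$\omega(t)=\sup_y\ h_t/h_0 .$$

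*(a) For arbitrary step-sizes, $\sum_t\sqrt{\omega(t)}=\infty$. In particular $\omega(t)\ne O(t^{-q})$ for all $q>2$.*

*(b) If the runs satisfy the first inequality of (4) with a common $c_1$, then $\sum_k\sqrt{2^k\omega(2^k)}=\infty$. In particular $\omega(t)\neq O(t^{-q})$ for all $q>1$.*

*If $\mathcal A$ lies on a sphere, as it does for the trace norm ball, then $\alpha_0$ can be taken to be a single atom.*

For finite $\mathcal A$, Pedregosa et al. (2020, Theorem 4) prove a geometric decrease at good steps and bound the number of bad steps. This gives (1) from any start. Combining the two directions yields a characterization.

**Corollary.** *Let $\mathcal A$ be the closure of the set of extreme points of $\mathcal K$. Then AdaAFW satisfies (1) from every start, with constants uniform over the objectives $f_y$, if and only if $\mathcal K$ is a polytope. The same holds for AdaPFW.*

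### 3.2 The trace norm ball

The next result concerns one fixed problem and holds from every starting atom.

**Theorem 2 (Power-method oracle).** *Let $\|x^\star\|_*=1$ and $r=\operatorname{rank}x^\star\ge2$. Start from any atom, and use the power-method oracle and a line-search. Almost surely:*

- *AFW is no faster than $t^{-1}$;*
- *PFW is no faster than $t^{-1}$ if $r\ge3$, and no faster than $t^{-3}$ if $r=2$.*

We now turn to deterministic oracles. Call an implementation *local* if it is deterministic and each $s_t$ depends on $f$ only through its restriction to an arbitrarily small neighborhood of $\operatorname{conv}\{x_0,s_0,\dots,s_{t-1}\}$. Backtracking and exact line-search, combined with any deterministic oracle, are local.

**Theorem 3 (Deterministic oracles).** *Fix a local implementation with a line-search, a starting atom, and $\varepsilon\in(0,\mu)$. Let $f_0$ be an objective whose minimizer $x^\star$ has $\|x^\star\|_*=1$. There are $\phi\in C^\infty$ with $\|\phi\|_{C^2}\le\varepsilon$ and a rotation $R$ such that $f=f_0+\phi$ has minimizer $Rx^\star$, has gradient $R\nabla f_0(x^\star)$ there, and satisfies the following.*

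*(a) If the method is AFW and $\operatorname{rank}x^\star\ge2$, its run on $f$ is no faster than $t^{-1}$.*

*(b) If the method is PFW with an exact oracle and $\nabla f_0(x^\star)=0$, its run on $f$ is no faster than $t^{-2}$.*

For PFW with an exact oracle and a nonzero optimal gradient we have a worst-case bound. Its instance has condition number one. It also satisfies strict complementarity: the multiplicity of $\sigma_1(\nabla f(x^\star))>0$ equals the rank of $x^\star$.

**Theorem 4 (Exact oracle).** *Let $f(x)=\frac12\|x-2I\|^2$ on the $2\times2$ trace norm ball, and fix $c_1$. For every $T\ge1$ there is a start with two atoms from which AFW and PFW, with an exact oracle, suitable tie-breaking and any line-search with constant $c_1$, satisfy*

$$h_T\ge\frac{h_0}{6}\qquad\text{and}\qquad h_T\ge\frac{c_1}{6144\,T}.$$

### 3.3 Upper bounds

AdaAFW has rate $O(1/t)$ on every compact atom set (Pedregosa et al., 2020, Theorem 3). The halving rule gives PFW the same guarantee.

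**Theorem 5.** *Let $\alpha_{\min}$ be the smallest positive weight of $\alpha_0$, and use an oracle of quality $\delta$.*

*(a) For every compact $\mathcal A$ and every convex $L$-smooth $f$, HalfPFW satisfies*

$$h_t\le\frac1t\max\Big\{\frac{2h_0}{\delta\alpha_{\min}},\ \frac{4L_{\max}D^2}{\delta^2}\Big\}.$$

*(b) If $\mathcal A$ is finite, with pyramidal width $W$, then every iteration of HalfPFW satisfies*

$$h_{t+1}\le\Big(1-\min\Big\{\frac{\delta\alpha_{\min}}2,\ \frac{\delta^2\mu W^2}{2L_{\max}D^2}\Big\}\Big)h_t .$$

*(c) On the trace norm ball, if $\sigma_1(\nabla f(x^\star))>\sigma_2(\nabla f(x^\star))$, then AdaAFW and HalfPFW converge linearly, with constants that depend on the instance.*

### 3.4 Discussion

*General atom sets.* Theorem 1 concerns the ratio $h_t/h_0$ uniformly over objectives, which is the quantity bounded in (1). Its hard targets $y$ lie close to the start. It does not rule out linear convergence on individual problems, as Theorem 5(c) shows.

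*Role of the rank.* The hypothesis of Theorem 5(c) is strict complementarity at rank one. Under strict complementarity and with the power-method oracle, AdaAFW and HalfPFW therefore converge linearly exactly when the solution has rank one. The exponent $1$ in Theorem 2 is sharp for AdaAFW when $r\ge2$, and for HalfPFW when $r\ge3$.

*Role of the oracle.* A lower bound for PFW on a fixed problem needs some hypothesis on the oracle. Appendix C.3 gives a run on the instance of Theorem 4 in which favorable tie-breaking yields linear convergence.

## 4 Conclusion and Future Work

The linear rate of AFW and PFW does not extend beyond polytopes, and no choice of step-sizes restores it. On the trace norm ball, slow convergence already occurs on fixed, well-conditioned problems of small dimension.

Two questions about PFW remain open. We do not know its asymptotic rate on a fixed instance with an exact oracle, a nonzero optimal gradient and rank at least two, because the start in Theorem 4 depends on $T$. We also do not know whether the exponent $3$ in Theorem 2 and the exponent $2$ in Theorem 3(b) are sharp.

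---

# Supplementary material

**Outline.** Appendix A contains three preliminary lemmas. Appendix B proves Theorem 1, Appendix C proves Theorems 2–4, and Appendix D proves Theorem 5.

## Appendix A. Preliminaries

The first lemma is due to Klee (1959). We include a proof.

**Lemma 1.** *Let $\mathcal K$ be compact and convex. If $\mathcal C_x=\operatorname{cone}(\mathcal K-x)$ is closed for every $x\in\mathcal K$, then $\mathcal K$ is a polytope.*

*Proof.* We use induction on $\dim\mathcal K$; dimension zero is trivial. Fix $x$. Every nonzero $z\in\mathcal C_x$ is a positive multiple of $y-x$ for some $y\in\mathcal K$. Hence

$$\operatorname{cone}(\mathcal C_x-z)=\mathcal C_x+\mathbb Rz=\mathcal C_{(x+y)/2}$$

is closed.

The closed cone $\mathcal C_x$ is the sum of its lineality space and a pointed cone. If the latter is nonzero, it has a compact base $\mathcal B=\mathcal C_x\cap\mathcal H$, where $\mathcal H$ is an affine subspace and $\dim\mathcal B<\dim\mathcal K$. For $z\in\mathcal B$, the cone $\operatorname{cone}(\mathcal B-z)=\operatorname{cone}(\mathcal C_x-z)\cap(\mathcal H-z)$ is closed. By induction $\mathcal B$ is a polytope.

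So $\mathcal C_x$ is generated by finitely many vectors $y_i-x$ with $y_i\in\mathcal K$. The polytope $\mathcal Q=\operatorname{conv}\{x,y_1,y_2,\dots\}$ satisfies $\mathcal Q\subset\mathcal K\subset x+\mathcal C_x$, and it agrees with $x+\mathcal C_x$ near $x$. Thus some neighborhood of $x$ contains only finitely many extreme points of $\mathcal K$. Compactness finishes the proof. ∎

**Lemma 2.** *A convex cone in $\mathbb R^p$ that contains $0$, closed or not, contains the sum of every convergent series of its elements.*

*Proof.* Let $b=\sum_jb_j$ and $\mathcal G=\operatorname{cone}\{b_j\}$. If $b\notin\mathcal G$, some linear functional $\ell$ separates $b$ properly from $\mathcal G$, with $\ell\ge0$ on $\mathcal G$ and $\ell(b)\le0$. Since $\ell(b)=\sum_j\ell(b_j)$, the functional vanishes both on $\mathcal G$ and at $b$. This contradicts properness. ∎

**Lemma 3.** *Let $b_t\ge0$ satisfy $b_t^2\le C(h_t-h_{t+1})$, and let $\beta\in(0,1]$. If $h_t=O(t^{-q})$ with $q>2/\beta-1$, then $\sum_tb_t^\beta<\infty$.*

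*Proof.* By Hölder's inequality,

$$\sum_{T\le t<2T}b_t^\beta\le T^{1-\beta/2}(Ch_T)^{\beta/2}=O\big(T^{1-\beta(1+q)/2}\big).$$

The exponent is negative, so we can sum over $T=2^k$. ∎

## Appendix B. Proof of Theorem 1

We zoom in on a point whose cone of feasible directions is not closed, and aim at a direction missing from that cone. The rescaled runs have a limit. We show that this limit cannot reach its target along a path of finite length.

**Step 1: the start and the targets.** By Lemma 1 and a translation, we may assume that $0\in\mathcal K$ and that $\mathcal C=\operatorname{cone}(\mathcal K)$ is not closed. Fix a unit vector $\bar y\in\overline{\mathcal C}\setminus\mathcal C$.

Let $\alpha_0$ be any finite decomposition of $x_0=0$, and let $\mathcal L=\operatorname{span}\mathcal S_0$. Since $0$ is a combination of the atoms of $\mathcal S_0$ with positive weights, we have $\mathcal L\subset\mathcal C$.

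Suppose that $\mathcal A$ lies on a sphere. It is infinite, so we may place the origin at one of its accumulation points and take $\alpha_0=e_0$. A limit of normalized chords from $0$ to nearby atoms is tangent to the sphere. It lies in $\overline{\mathcal C}$ but not in $\mathcal C$, so it can serve as $\bar y$.

Choose $y_n\in\mathcal K\setminus\{0\}$ with $\lambda_n=\|y_n\|\to0$ and $y_n/\lambda_n\to\bar y$. A superscript $n$ refers to the run on $f_{y_n}$. We may assume that every $\omega(t)$ is finite: otherwise (a) is trivial, and in (b) we have $\omega\le1$. Then

$$\|x_t^n-y_n\|\le\lambda_n\sqrt{\omega(t)}.\tag{6}$$

In this appendix we write $d_t=s_t-v_t$ for every step, with the convention that $v_t=x_t$ in an FW step and $s_t=x_t$ in an away step.

**Step 2: the limit run.** We claim that there is a subsequence along which, for every $k$, the type of step $k$ is eventually constant and the following finite limits exist:

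$$\gamma_k^n/\lambda_n\to\bar\gamma_k,\qquad s_k^n\to\bar s_k,\qquad v_k^n\to\bar v_k.\tag{7}$$

Suppose this holds for all $k<t$. By (2), $\|\alpha_k^n-\alpha_0\|_1=O(\lambda_n)$ for $k\le t$. Moreover

$$x_t^n/\lambda_n\to z_t:=\sum_{k<t}\bar\gamma_k(\bar s_k-\bar v_k).$$

Let $\psi$ be continuous and vanish on $\mathcal L$. For $k<t$ we have $x_k^n\to0$ and $\int\psi\,d\alpha_k^n\to0=\psi(0)$. So for all three types of step, the weight updates give

$$\frac1{\lambda_n}\int\psi\,d\alpha_t^n\ \longrightarrow\ \sum_{k<t}\bar\gamma_k\big(\psi(\bar s_k)-\psi(\bar v_k)\big)=\int\psi\,d\nu_t,\tag{8}$$

where $\nu_t$ is the restriction of $\sum_{k<t}\bar\gamma_k(e_{\bar s_k}-e_{\bar v_k})$ to $\mathcal K\setminus\mathcal L$. Taking nonnegative bump functions in (8) shows that $\nu_t\ge0$. Also $z_t-\int a\,d\nu_t(a)\in\mathcal L$. Hence $z_t\in\mathcal C$, and therefore

$$u_t^n/\lambda_n\to w:=\bar y-z_t\ne0 .$$

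We next show that $\liminf_nP_t^n/\lambda_n>0$. For large $n$ we have $\mathcal S_0\subset\mathcal S_t^n$, so $0\in\operatorname{conv}\mathcal S_t^n$. Therefore

$$\langle u_t^n,a\rangle\le P_t^n\quad(a\in\mathcal K),\qquad |\langle u_t^n,a\rangle|\le P_t^n\quad(a\in\mathcal S_t^n).$$

Suppose that $P_t^n/\lambda_n\to0$ along a subsequence. The first inequality gives $\langle w,a\rangle\le0$ on $\mathcal K$, hence $\langle w,\bar y\rangle\le0$. The second gives

$$|\langle u_t^n,x_t^n\rangle|\le P_t^n\,\|\alpha_t^n-\alpha_0\|_1=o(\lambda_n^2),$$

hence $\langle w,z_t\rangle=0$. Then $\|w\|^2=\langle w,\bar y-z_t\rangle\le0$, a contradiction.

It follows that $\|d_t^n\|\ge\kappa P_t^n/\|u_t^n\|$ is bounded away from zero for large $n$. By (6), $\gamma_t^n\|d_t^n\|=O(\lambda_n)$. So $\gamma_t^n/\lambda_n$ is bounded, and a further subsequence satisfies (7) for $k=t$. A diagonal argument proves the claim.

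**Step 3: the limit run cannot converge to $\bar y$ with finite length.** Suppose, for a contradiction, that

$$z_t\to\bar y\qquad\text{and}\qquad\sum_t\|z_{t+1}-z_t\|=\sum_t\bar\gamma_t\|\bar s_t-\bar v_t\|<\infty.\tag{9}$$

Then for every Lipschitz $\psi$ that vanishes on $\mathcal L$, scalar or vector valued, the series

$$\Lambda(\psi):=\sum_t\bar\gamma_t\big(\psi(\bar s_t)-\psi(\bar v_t)\big)=\lim_t\int\psi\,d\nu_t$$

converges absolutely. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. Then $\Lambda(\Pi)=\Pi\bar y$.

We split $\Pi$ according to the distance from $\mathcal L$. Put $\chi_0=0$ and

$$\chi_j(a)=\min\{1,(2^j\|\Pi a\|-1)_+\}\quad(j\ge1),\qquad \Psi_j(a)=\chi_j(a)\,\Pi a\quad(j\ge0).$$

The functions $\chi_j$ are nondecreasing in $j$. Each $\Psi_j$ is $3$-Lipschitz, and $\Psi_j\to\Pi$ pointwise. By (9) and dominated convergence, $\Lambda(\Psi_j)\to\Pi\bar y$. Thus $\Pi\bar y=\sum_{j\ge1}b_j$, where

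$$b_j=\Lambda(\Psi_j-\Psi_{j-1})=\lim_t\ \Pi\!\int(\chi_j-\chi_{j-1})(a)\,a\,d\nu_t(a).$$

Fix $j$. The measures $(\chi_j-\chi_{j-1})\nu_t$ are nonnegative. Their masses converge to $\Lambda(\chi_j-\chi_{j-1})$, so they are bounded by some $M_j$. Since $\mathcal K$ is compact, convex and contains $0$, we get $b_j\in M_j\,\Pi\mathcal K\subset\Pi\mathcal C$.

Lemma 2 now gives $\Pi\bar y\in\Pi\mathcal C$. Hence $\bar y\in\mathcal C+\mathcal L=\mathcal C$, contrary to its choice. So (9) is impossible.

**Step 4: conclusion.** By (6), $\|z_t-\bar y\|\le\sqrt{\omega(t)}$. If $\sum_t\sqrt{\omega(t)}<\infty$, then (9) holds. This proves (a).

Under the hypothesis of (b), inequality (5) passes to the limit:

$$c_1\|z_{t+1}-z_t\|^2\le\|z_t-\bar y\|^2-\|z_{t+1}-\bar y\|^2 .$$

By Cauchy–Schwarz,

$$\sum_{2^k\le t<2^{k+1}}\|z_{t+1}-z_t\|\le\sqrt{2^k\omega(2^k)/c_1}.$$

If the right-hand sides were summable, (9) would hold again. This proves (b). ∎

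## Appendix C. Proofs for the trace norm ball

Let $\|x^\star\|_*=1$, with thin singular value decomposition $x^\star=A\Sigma B^\top$. Define

$$\mathcal F=\{Aww^\top B^\top:\ w\in\mathbb R^r,\ \|w\|=1\}.$$

The functional $\langle AB^\top,\cdot\rangle$ is at most $1$ on $\mathcal A$, with equality exactly on $\mathcal F$, and it equals $1$ at $x^\star$. So every finite or countable decomposition of $x^\star$ is supported on $\mathcal F$. Note also that $ab^\top\in\mathcal F$ forces $a=AB^\top b$.

**Lemma 4.** *Consider a run from an atom $x_0\ne x^\star$ in which no $s_t$ lies in $\mathcal F$.*

*(a) If $h_t\to0$, then $\sum_t\gamma_t=\infty$.*

*(b) If $r\ge2$ and the method is AFW with a line-search, the run is no faster than $t^{-1}$.*

*Proof.* (a) Otherwise, by (2), $\alpha_t$ converges in $\ell_1$ to a decomposition of $x^\star$ supported on $\{x_0,s_0,s_1,\dots\}\cap\mathcal F$. This forces $x^\star=x_0$.

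(b) Suppose that $h_t=O(t^{-q})$ with $q>1$. Each AFW direction is, up to sign, the difference between $x_t$ and a rank-one matrix. So $\|d_t\|\ge\sigma_2(x_t)\to\sigma_2(x^\star)>0$. By (5) and Lemma 3, $\sum_t\gamma_t<\infty$, which contradicts (a). ∎

**Lemma 5.** *Let $s$ maximize $\langle u,\cdot\rangle$ over $\mathcal A$. For every atom $v$,*

$$\tfrac12\big(\sigma_1(u)-\sigma_2(u)\big)\|s-v\|^2\le\langle u,s-v\rangle\le\sigma_1(u)\|s-v\|^2 .$$

*Proof.* Let $\theta,\theta'\in[0,\pi]$ be the angles between the left factors and between the right factors of $s$ and $v$. Put $\zeta=1-\cos\theta\cos\theta'=\frac12\|s-v\|^2$. The matrix $u-\sigma_1(u)s$ has operator norm $\sigma_2(u)$ and annihilates both factors of $s$. Hence

$$|\langle u,s-v\rangle-\sigma_1(u)\zeta|\le\sigma_2(u)\sin\theta\sin\theta'\le\sigma_2(u)\zeta .\qquad∎$$

### C.1 Proof of Theorem 2

Let $\mathbb P_t$ and $\mathbb E_t$ condition on everything before the draw of $s_t$, including $v_t$. The next lemma says that the power method does not resolve the top $r$ singular directions. Its answer is therefore rarely close to the away atom.

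**Lemma 6.** *If $G_t>0$, the oracle terminates almost surely and $\mathbb P_t(s_t\in\mathcal F)=0$. Moreover, there is a constant $C$ such that, whenever also $\sigma_r(x_t)\ge\sigma_r(x^\star)/2$,*

$$\mathbb P_t(\|s_t-v_t\|\le\epsilon)\le C\epsilon^{r-1}\qquad\text{for all }\epsilon>0.$$

*Proof.* We drop the index $t$. Let $\lambda=\sigma_1(u)+2\|u\|$ be the top eigenvalue of $N$. Let $1=\rho_1\ge\rho_2\ge\dots>0$ be the eigenvalues of $N/\lambda$. Put $V=(N/\lambda)^k$ and $w=(w',w'')=V\xi$.

*A draw succeeds with probability bounded below.* Write $\xi_i$ for the coordinates of $\xi$ in the eigenbasis. We have

$$\langle u,s\rangle\ge \frac{w^\top Nw}{\|w\|^2}-2\|u\|,$$

and $(1-\rho)\rho^{2k}\le1/(2k)$ for $\rho\in[0,1]$. Therefore

$$\sigma_1(u)-\langle u,s\rangle\le\lambda\,\frac{\sum_i(1-\rho_i)\rho_i^{2k}\xi_i^2}{\sum_i\rho_i^{2k}\xi_i^2}\le\frac{3G}{2K}\cdot\frac{\|\xi\|^2}{\xi_1^2}.$$

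This is at most $(1-\delta)G$ when $\xi_1^2\ge\|\xi\|^2/2$. That event has a positive probability depending only on $m+n$. It therefore suffices to prove the remaining claims for a single unconditioned draw.

*The answer avoids $\mathcal F$.* The matrix $V$ is invertible, so $w$ has a density. The event $s\in\mathcal F$ confines $w'$ to a line determined by $w''$, so it has probability zero.

*The top $r$ directions are not resolved.* Von Neumann's trace inequality and $\|x\|_*\le1$ give

$$G\ge\sum_i\sigma_i(x)\big(\sigma_1(u)-\sigma_i(u)\big)\ge\sigma_r(x)\big(\sigma_1(u)-\sigma_r(u)\big).$$

Hence $1-\rho_r\le G/(2\|u\|\sigma_r(x))$. Also $\rho_r\ge2/3$, so $\rho_r\ge e^{-2(1-\rho_r)}$. It follows that

$$\rho_r^k\ge\tfrac23e^{-K/\sigma_r(x)}\ge c:=\tfrac23e^{-2K/\sigma_r(x^\star)} .$$

*The answer is rarely close to $v$.* Write $v=ab^\top$. Let $\mathcal T$ be an $(r-1)$-dimensional subspace that is orthogonal to $b$ and lies in the span of the top $r$ right singular vectors of $u$. For $e\in\mathcal T$ we have $ve=0$, and therefore

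$$|\langle V(0,e),\xi\rangle|=|\langle e,w''\rangle|=\|w''\|\,\|(s-v)e\|\le\|\xi\|\,\|s-v\|\,\|e\| .$$

The projection of $(0,e)$ onto the top $r$ eigenvectors of $N$ has norm $\|e\|/\sqrt2$. So $\|V(0,e)\|\ge c\|e\|/\sqrt2$.

Consequently, if $\|s-v\|\le\epsilon$, the projection of $\xi/\|\xi\|$ onto the fixed $(r-1)$-dimensional space $V(\{0\}\times\mathcal T)$ has norm at most $\sqrt2\epsilon/c$. This has probability $O(\epsilon^{r-1})$. ∎

*Proof of Theorem 2.* We argue by induction on $t$. If $s_0,\dots,s_{t-1}\notin\mathcal F$, then $x_t\ne x^\star$, because $r\ge2$. So $G_t>0$, and Lemma 6 gives $s_t\notin\mathcal F$ almost surely. Lemma 4(b) now settles AFW.

For PFW, let $b_t=\min\{\alpha_t(v_t),P_t\}$. This quantity is determined before $s_t$ is drawn. We have $\delta P_t\le g_t\le P_t$ and $\|d_t\|\le2$. So (4) and (5) give constants $c,C>0$ such that

$$h_t-h_{t+1}\ge c\,b_t^2,\qquad \gamma_t\le\min\{1,\ Cb_t/\|d_t\|^2\}.$$

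Let $q>1$ if $r\ge3$, and $q>3$ if $r=2$. Choose $\beta$ with

$$\frac2{1+q}<\beta<\min\Big\{1,\frac{r-1}2\Big\}.$$

Whenever $\sigma_r(x_t)\ge\sigma_r(x^\star)/2$, Lemma 6 bounds $\mathbb E_t\|d_t\|^{-2\beta}$ by a constant. Since $\gamma_t\le(Cb_t/\|d_t\|^2)^\beta$, we then have $\mathbb E_t\gamma_t\le C'b_t^\beta$.

On the event $h_t=O(t^{-q})$ this bound holds for all large $t$, and Lemma 3 gives $\sum_t\mathbb E_t\gamma_t<\infty$. By the conditional Borel–Cantelli lemma for bounded nonnegative variables, $\sum_t\gamma_t<\infty$ almost surely on that event. Lemma 4(a) shows that the event is null. A union over rational $q$ completes the proof. ∎

### C.2 Proof of Theorem 3

We use a resisting-oracle construction that rotates the optimal face away from each new atom. Write $s_{-1}=x_0$ and $R_0=I$. We build functions $f_j$ and rotations $R_j\in SO(m)$ with two properties:

- $\nabla f_j(R_jx^\star)=R_j\nabla f_0(x^\star)$;
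- the atoms $s_{-1},\dots,s_{j-2}$ of the run on $f_j$ lie outside $R_j\mathcal F$.

The ball is invariant under rotations, so the first property makes $R_jx^\star$ the minimizer of $f_j$.

Given $f_j$, let $\mathcal H_j=\operatorname{conv}\{s_{-1},\dots,s_{j-2}\}$, with $\mathcal H_0=\emptyset$. This compact set does not contain $R_jx^\star$. Take a smooth, compactly supported $\chi$ that equals $1$ near $R_jx^\star$ and vanishes near $\mathcal H_j$. For $R$ close to $R_j$, put

$$f_{j+1}(x)=f_j(x)+\chi(x)\,\big\langle R\nabla f_0(x^\star)-\nabla f_j(Rx^\star),\ x\big\rangle .$$

Then $\nabla f_{j+1}(Rx^\star)=R\nabla f_0(x^\star)$. By locality, the atoms $s_{-1},\dots,s_{j-1}$ are the same on $f_j$ and on $f_{j+1}$. The perturbation tends to zero in every $C^k$ norm as $R\to R_j$.

Since $m\ge2$, the rotations $R$ with $s_{j-1}\in R\mathcal F$ form a nowhere dense set. Choose $R_{j+1}=R$ outside this set, and so close to $R_j$ that

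$$\|R_{j+1}-R_j\|\le2^{-j},\qquad \|f_{j+1}-f_j\|_{C^{j+2}}\le\varepsilon2^{-j-1},$$

$$\operatorname{dist}(s_i,R_{j+1}\mathcal F)\ge(1-2^{-j-1})\operatorname{dist}(s_i,R_j\mathcal F)\qquad(i\le j-2).$$

The limits $f=f_0+\phi$ and $R=\lim_jR_j$ exist, with $\phi\in C^\infty$ and $\|\phi\|_{C^2}\le\varepsilon$. The function $f$ is strongly convex and has the stated minimizer and gradient.

It remains to identify the run on $f$. Each $s_i$ stays at positive distance from $R\mathcal F$, so $Rx^\star$ lies in no $\mathcal H_j$. We may choose the supports of the cutoffs with diameters tending to zero, so that they converge to $Rx^\star$. Then $f=f_j$ near $\mathcal H_j$ for every $j$. By locality, the run on $f$ produces exactly the atoms $s_{-1},s_0,\dots$, and none of them lies in $R\mathcal F$.

Part (a) now follows from Lemma 4(b). For part (b), inequality (5) and Lemma 5 give

$$\gamma_t\le C\,\sigma_1(u_t)\le C'\|x_t-Rx^\star\|\le C''\sqrt{h_t},$$

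where the second inequality uses $\nabla f(Rx^\star)=0$. If $h_t=O(t^{-q})$ with $q>2$, then $\sum_t\gamma_t<\infty$. This contradicts Lemma 4(a). ∎

### C.3 Proof of Theorem 4

Identify $(z,w)\in\mathbb C^2$ with the matrix

$$x=\frac12\begin{pmatrix}\operatorname{Re}(z+w)&\operatorname{Im}(w-z)\\ \operatorname{Im}(z+w)&\operatorname{Re}(z-w)\end{pmatrix}.$$

Then $\|x\|^2=\frac12(|z|^2+|w|^2)$ and $\det x=\frac14(|z|^2-|w|^2)$. So the atoms are the pairs with $|z|=|w|=1$. The matrix $2I$ is $(4,0)$, the minimizer is $I/2=(1,0)$, and the suboptimality is

$$h=\tfrac14\big(|z-1|^2+|w|^2\big)+\tfrac32(1-\operatorname{Re}z).\tag{10}$$

Let $\theta^2=c_1/(2048\,T)$. Start with weights $(1\pm\theta^2)/2$ on the atoms $v^\pm=(e^{i\theta},\pm1)$. Then $h_0\le2\theta^2$. By monotonicity of $h_t$, we have $|w_t|\le1/2$ throughout.

We prove by induction that the following hold for all $t\le T$:

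1. both atoms $v^\pm$ have weight at least $1/4$;
2. every other active atom has the form $(e^{i\varphi},\pm1)$ with $\varphi\in[-\theta/3,0]$.

Assume that they hold up to time $t<T$. Then $w_t$ is real and $0<\operatorname{Im}z_t\le\theta$. Hence $\varphi_t:=\arg(4-z_t)\in[-\theta/3,0]$. For an atom $(e^{i\varphi},\epsilon)$ we have

$$\langle u_t,(e^{i\varphi},\epsilon)\rangle=\tfrac12|4-z_t|\cos(\varphi-\varphi_t)-\tfrac12w_t\operatorname{Re}\epsilon .$$

The angle $\theta$ is farther from $\varphi_t$ than any angle in $[-\theta/3,0]$. So the exact answers are

$$s_t=(e^{i\varphi_t},-\operatorname{sign}w_t),\qquad v_t=(e^{i\theta},\operatorname{sign}w_t).$$

A tie between atoms occurs only when $w_t=0$. We break it by setting $\operatorname{sign}0=1$. This proves property 2 at time $t+1$.

Each of the three possible directions has a $w$-component of modulus at least $1/2$, so $\|d_t\|^2\ge1/8$. By (5), $\sum_{k\le t}\gamma_k^2\le16h_0/c_1\le32\theta^2/c_1$. Hence

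$$\sum_{k\le t}\gamma_k\le\sqrt{32T\theta^2/c_1}=1/8 .$$

Step $k$ lowers any single weight by at most $\gamma_k$, and both initial weights exceed $3/8$. This proves property 1 at time $t+1$.

At time $T$ the atoms $v^\pm$ still carry total weight at least $1/2$. By (10), $h_T\ge\frac34(1-\cos\theta)\ge\theta^2/3$. Both claimed bounds follow. ∎

**Note.** Start instead with equal weights, so that $w_0=0$, and run PFW with exact line-search. Break the tie by giving $s_t$ the same $w$-component as $v_t$. Then $w_t=0$ for all $t$, and $g_t/\|d_t\|^2=|4-z_t|/2\ge3/2$. Every step moves weight $1/2$, and $h_{t+1}\le\frac34h_t$.

## Appendix D. Proof of Theorem 5

Let $\hat\gamma_t$ be the value of $\hat\gamma$ at the accepted estimate, so that $\hat\gamma_t\ge g_t/(L_{\max}\|d_t\|^2)$. Since $\gamma_t\le\hat\gamma_t$, the acceptance test gives $h_t-h_{t+1}\ge\gamma_tg_t/2$.

**Lemma 7.** *In HalfPFW, the step $\gamma_t$ and all positive weights of $\alpha_{t+1}$ are at least*

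$$\min\Big\{\alpha_{\min},\ \tfrac12\min_{k\le t}\hat\gamma_k\Big\}.$$

*Proof.* We use induction on $t$. A maximal step moves the whole weight of one atom onto another, so it creates no smaller weight. In any other step, $\alpha_t(v_t)>\hat\gamma_t$ and $\gamma_t=\min\{\hat\gamma_t,\alpha_t(v_t)/2\}$. Both the weight moved and the weight left behind are then at least $\hat\gamma_t/2$. ∎

Every iteration of HalfPFW therefore satisfies

$$h_t-h_{t+1}\ge\frac{g_t}2\min\Big\{\alpha_{\min},\ \frac{\min_{k\le t}g_k}{2L_{\max}D^2}\Big\}.\tag{11}$$

*Part (a).* For $k\le t$ we have $g_k\ge\delta h_k\ge\delta h_t$. Let $\Gamma$ be the maximum in the statement. Then (11) gives $h_{t+1}\le h_t-h_t^2/\Gamma$. So $1/h_{t+1}\ge1/h_t+1/\Gamma$, and hence $h_t\le\Gamma/t$.

*Part (b).* Geometric strong convexity states that $P_k^2\ge2\mu W^2h_k$ (Lacoste-Julien and Jaggi, 2015; see Tsuji et al., 2022, Lemma 3.3). So $g_k\ge\delta W\sqrt{2\mu h_t}$ for all $k\le t$. Inserting this bound and $g_t\ge\delta h_t$ into (11) proves the claim.

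*Part (c).* We adapt the eigengap argument that Garber (2023) gave for classical FW. Both methods converge, by part (a) and by Theorem 3 of Pedregosa et al. So there is $\Delta>0$ with $\sigma_1(u_t)-\sigma_2(u_t)\ge\Delta$ for all large $t$.

By Lemma 5, the atom $s_t$ and all active atoms then lie within $\sqrt{2P_t/\Delta}$ of the exact maximizer of $\langle u_t,\cdot\rangle$. Hence $\|d_t\|^2\le8P_t/\Delta$. Since $g_t\ge\delta P_t/2$, we obtain $\inf_t\hat\gamma_t>0$.

For HalfPFW, Lemma 7 now bounds every $\gamma_t$ below by a positive constant. For AdaAFW the same holds at every step that is not a maximal away step. Each maximal away step removes an atom, so at most $(t+|\mathcal S_0|)/2$ of the first $t$ steps are of this kind.

At all other steps, the bound $h_t-h_{t+1}\ge\gamma_t\delta h_t/4$ gives a fixed contraction factor. This proves linear convergence. ∎
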